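\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wred}{\hat R}
\newcommand{\ered}{\overline R}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\ind}{\mathbf{1}}

\title{From Expected to Worst-Case Redundancy:\\
A Sharp Threshold for Arbitrary \textit{i.i.d.}\ Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case redundancy of a class of distributions is at least its
expected redundancy, and over a countable alphabet it can be infinitely
larger. We ask what the growth of the expected redundancy in the block length
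$n$ implies about the worst case, when nothing else is known about an
\textit{i.i.d.}\ class. We give a formula for the largest possible worst-case
redundancy, tight up to universal additive constants. Expected redundancy at
most $\beta\ln n+O(1)$, with $0<\beta<1$, forces worst-case redundancy at most
$\beta\ln n+\beta\ln\ln\ln n+O(1)$, and the triple logarithm is necessary.
Expected redundancy at most $\ln n-\gamma\ln\ln n+O(1)$ forces finite
worst-case redundancy if and only if $\gamma>2$, and the best bound is then
$\ln n-(\gamma-2)\ln\ln n+O(1)$. At $\gamma=2$, even a class under a summable
envelope can have worst-case redundancy above any prescribed sublinear
sequence.
\end{abstract}

\section{Introduction}

A code over a countable alphabet $\cX$ can be identified with a distribution
$Q$ that spends $\ln(1/Q(x))$ nats on the symbol $x$. If the source is $P$,
this is $\ln(P(x)/Q(x))$ more than the code designed for $P$ would spend. When
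$P$ is only known to lie in a class $\cP$, one can either average this excess
or maximize it. Averaging gives the KL divergence $D(P\|Q)$ and the
\emph{expected redundancy}
\[
\ered(\cP)\ed\inf_Q\sup_{P\in\cP}D(P\|Q).
\]
Maximizing gives the \emph{worst-case redundancy}, or minimax regret,
\[
\wred(\cP)\ed\inf_Q\sup_{P\in\cP}\sup_{x\in\cX}\ln\frac{P(x)}{Q(x)}.
\]
For blocks of $n$ independent samples, both definitions are applied to the
class $\cP^n\ed\{P^n:P\in\cP\}$.

The inequality $\ered\le\wred$ always holds, and in familiar examples it loses
little. For the class $\cD_k$ of all distributions over a fixed number $k$ of
symbols~\cite{XB97,XB00},
\[
\ered(\cD_k^n)=\frac{k-1}2\ln n+O(1)
\qquad\text{and}\qquad
\wred(\cD_k^n)-\ered(\cD_k^n)\to\frac{k-1}2 .
\]

Infinite alphabets behave differently. Acharya, Jafarpour, Orlitsky and
Suresh~\cite{AJOS14} end their study of envelope classes with a note that
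collects three facts. Some classes have finite expected and infinite worst-case
redundancy. No envelope class does. And whenever the worst-case redundancy is
finite, it is $o(n)$.

The first two facts use only whether the expected redundancy is finite. But it
is a whole sequence, and a class whose sequence grows slowly cannot be very
rich. We therefore ask the following.
\begin{quote}
How slowly must $\ered(\cP^n)$ grow in order to force $\wred(\cP^n)$ to be
finite, and how large can $\wred(\cP^n)$ then be?
\end{quote}
The answer separates $\cD_2$ from $\cD_3$. A class whose expected redundancy is
that of a coin has almost the worst-case redundancy of a coin. A class whose
expected redundancy is below that of a three-sided die can have infinite
worst-case redundancy.

The next two sections review earlier comparisons of the two measures and
describe our results.

\section{Expected and Worst-Case Redundancy: Known Results}

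The \emph{envelope class} of a function $f$ consists of all distributions with
$P(x)\le f(x)$ for every $x$. Boucheron, Garivier and Gassiat~\cite{BGG09}
showed that $\wred(\cP^n)$ is finite exactly when $\cP$ lies under a summable
envelope, and that
\begin{equation}\label{eqn:sublinear}
\wred(\cP)<\infty\quad\Longrightarrow\quad\wred(\cP^n)=o(n).
\end{equation}
The analogue of~\eqref{eqn:sublinear} for $\ered$ is false~\cite{HS14}.
Classes with $\ered<\infty=\wred$ appear in~\cite{HO97},
\cite[Proposition~6]{BGG09} and~\cite{ADJOS13}.

The positive results assume some structure. For smooth $d$-parameter families
the two redundancies differ by $d/2+o(1)$~\cite{CB94,Ris96}. They are finite
together for one-dimensional exponential families, though not in higher
dimensions~\cite{GH09}. They are also finite together for envelope
classes~\cite{BGG09,AJOS14}, and have the same order for power-law~\cite{AJOS14}
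and regularly varying~\cite{BBG16} envelopes. For Gaussian location models,
Mourtada~\cite{Mou23} characterized both up to constant factors. General upper
bounds on the worst case, such as~\cite{CL01,JPR25}, use covers in supremum-type
distances, which are not supplied by a bound on $\ered$.

For arbitrary classes, the closest result is obtained by combining two known
ones. Haussler and Opper~\cite{HO97} lower bound the expected redundancy in
terms of the Hellinger covering numbers $N(\epsilon)$. Pisier's entropy
bound~\cite[Chapter~11]{LT91}, applied to the functions $\sqrt P$, gives a
summable envelope when $\int_0^1\sqrt{N(\epsilon)}\,d\epsilon<\infty$. Such
restrictions to dimension below two are familiar from the theory of
likelihood-ratio processes~\cite{IH81}. We have not seen the combination
stated, but it shows that $\wred$ is finite if
$\ered(\cP^n)\le\ln n-\gamma\ln\ln n+O(1)$ with $\gamma>3$. It misses the true
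threshold because passing to covering numbers costs a logarithmic factor in the
block length.

\section{New Results and Techniques}

Call $\phi:[1,\infty)\to[1,\infty)$ a \emph{budget} if $\phi(t)$ is
nondecreasing and $\phi(t)/t$ is nonincreasing. We consider classes with
$\ered(\cP^n)\le\ln\phi(n)$ for all $n$. Faster growth is of no interest here,
since already $\phi(t)=t$ will turn out to imply nothing about the worst case.
Let
\[
\Lambda(y)\ed\ln(e+\ln y),\qquad \ell_n\ed\Lambda(\phi(n)),
\]
and define
\[
A(n)\ed\sum_{j=0}^\infty\sqrt{\frac{\phi(2^jn)}{2^j}},\qquad
B(n)\ed\sum_{j=0}^\infty\frac{\phi(2^j\ell_nn)}{2^j},\qquad
\Phi(n)\ed A(n)^2+B(n).
\]
Our main result is that $\ln\Phi(n)$ is the largest worst-case redundancy that
the budget allows. By Theorem~\ref{thm:upper}, for every class over a countable
alphabet,
\[
\ered(\cP^n)\le\ln\phi(n)\ \text{ for all }n
\qquad\Longrightarrow\qquad
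\wred(\cP^n)\le\ln\Phi(n)+18\ \text{ for all }n .
\]
By Theorem~\ref{thm:lower}, for every budget there is a single class with
\[
\ered(\cP^n)\le\ln\phi(n)+37
\qquad\text{and}\qquad
\wred(\cP^n)\ge\ln\Phi(n)-10\qquad\text{for all }n .
\]
We have not optimized the constants. In particular, the bound
$\ered(\cP^n)\le\ln\phi(n)+O(1)$ forces a summable envelope if and only if
\begin{equation}\label{eqn:test}
\sum_{n=1}^\infty\frac{\sqrt{\phi(n)}}{n^{3/2}}<\infty .
\end{equation}
Section~\ref{sec:log} evaluates $\Phi$ and obtains the following table, in which
all finite entries are up to $O(1)$.
\begin{center}
\begin{tabular}{ll|l}
\multicolumn{2}{l|}{Bound on $\ered(\cP^n)$} & Largest possible $\wred(\cP^n)$\\
\hline
$\beta\ln n$, & $0<\beta<1$ & $\beta\ln n+\beta\ln\ln\ln n$\\
$\ln n-\gamma\ln\ln n$, & $\gamma>2$ & $\ln n-(\gamma-2)\ln\ln n$\\
$\ln n-\gamma\ln\ln n$, & $\gamma\le2$ & $\infty$
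\end{tabular}
\end{center}
When~\eqref{eqn:test} fails, one might hope to recover a bound by assuming a
summable envelope. Theorem~\ref{thm:linear} shows that nothing
beyond~\eqref{eqn:sublinear} can be recovered.

The two terms of $\Phi$ come from two kinds of classes. In a \emph{star}, each
of $M$ sources is identified by its own rare symbol. The worst case pays about
$\ln M$ as soon as that symbol has a constant chance of appearing. The average
pays in full only when the chance of missing it drops to $1/\ln M$, which takes
$\ln\ln M$ times as many samples. This gives $B(n)$. In a \emph{tree}, each
source carries nested bumps on smaller and smaller sets. The fine bumps are
almost never sampled, yet they all add up in the maximum likelihood. This gives
$A(n)^2$.

The upper bound says that no class is worse than these two. Its proof uses the
prior that the normalized maximum-likelihood distribution induces on $\cP$.
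Chaining bounds the Shtarkov sum by the prior masses of Hellinger balls, and the
expected redundancy keeps these masses from being small. To avoid the logarithmic
loss in the second step, we compare two sources only on samples containing, for
each of them, a symbol on which it nearly maximizes the likelihood. Under our
prior, such coincidences are rare when the Shtarkov sum is large.

\section{Preliminary Results}

We write $\|\cdot\|$ for the $\ell^2$ norm and
$h(P,Q)\ed\|\sqrt P-\sqrt Q\|$ for the Hellinger distance. Thus
$\sum_x\sqrt{P(x)Q(x)}=1-h(P,Q)^2/2$.

\subsection{The Shtarkov Sum}

Let $\hat P(x)\ed\sup_{P\in\cP}P(x)$ and $S(\cP)\ed\sum_x\hat P(x)$.
Shtarkov~\cite{Sht87} showed that
\[
\wred(\cP)=\ln S(\cP).
\]
As $\cX$ is countable, $S(\cP)$ is the supremum of $S(\cP')$ over the finite
subclasses $\cP'$. Both redundancies are nondecreasing in the class and in the
block length. By mixing two codes equally, the redundancy of a union of two
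classes exceeds the larger of their redundancies by at most $\ln2$.
See~\cite{BGG09,AJOS14}.

\subsection{Basic Budget Properties}

For $c,t,y\ge1$, the definitions give
\begin{equation}\label{eqn:basic}
\phi(t)\le\phi(ct)\le c\,\phi(t)
\qquad\text{and}\qquad
1\le\Lambda(cy)\le\Lambda(y)+\ln c .
\end{equation}
In particular $\phi$ is continuous. Let
$\phi^{-1}(y)\ed\inf\{t\ge1:\phi(t)\ge y\}$, with the conventions
$\inf\emptyset=\infty$ and $1/\infty=0$. By~\eqref{eqn:basic},
\begin{equation}\label{eqn:inverse}
\phi^{-1}(y)\ge\frac{ty}{\phi(t)}\qquad\text{whenever }y>\phi(t).
\end{equation}

\begin{Lemma}[Finiteness and scaling]\label{lem:budget}
If~\eqref{eqn:test} holds, then $\Phi(n)<\infty$ for all $n$. Otherwise
$A(n)=\infty$ for all $n$. Replacing $\phi$ by $c\phi$, where $c\ge1$, multiplies
$\Phi(n)$ by at most $c(1+\ln c)$.
\end{Lemma}
\begin{proof}
Grouping the terms with $2^j\le n<2^{j+1}$ shows that~\eqref{eqn:test} is
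equivalent to $A(1)<\infty$. By~\eqref{eqn:basic},
$A(1)\le A(n)\le\sqrt nA(1)$ and $B(n)\le\ell_nA(n)^2$. Replacing $\phi$ by
$c\phi$ multiplies $\ell_n$ by at most $1+\ln c$, so the last claim also follows
from~\eqref{eqn:basic}.
\end{proof}

\subsection{Affinities and Expected Redundancy}

A class with small expected redundancy cannot contain many nearly orthogonal
distributions. We need a version of this fact in which each distribution may
discard an unlikely event. When nothing is discarded, the next lemma follows
from the bound of cutoff rate by capacity together with the maximum-diversity
theorem of Leinster and Meckes~\cite{LM16}.

\begin{Lemma}[Affinity]\label{lem:affinity}
Let $\{P_\theta:\theta\in\Theta\}$ be a finite class over a countable set $\cZ$,
with expected redundancy at most $R$. Let $\pi$ be a positive distribution over
$\Theta$, let $H_\theta\subseteq\cZ$, and put
\[
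K(\theta)\ed\sum_{\theta'\in\Theta}\pi(\theta')
\sum_{z\in H_\theta\cap H_{\theta'}}\sqrt{P_\theta(z)P_{\theta'}(z)} .
\]
If $P_\theta(H_\theta)\ge1-\frac1{R+2}$ for all $\theta$ in a set
$\Theta'\subseteq\Theta$, then
\[
\sum_{\theta\in\Theta'}\frac{\pi(\theta)}{K(\theta)}\le30\,e^R .
\]
\end{Lemma}
\begin{proof}
Choose $Q$ with $D(P_\theta\|Q)\le R+1-1/e$ for all $\theta$. Fix
$\theta\in\Theta'$ and let $p=P_\theta(H_\theta)\ge\frac{R+1}{R+2}\ge\frac12$. By
the log-sum inequality, the complement of $H_\theta$ contributes at least
$(1-p)\ln(1-p)\ge-1/e$ to the divergence. So $H_\theta$ contributes at most
$R+1$, and by Jensen's inequality,
\[
\sum_{z\in H_\theta}\sqrt{P_\theta(z)Q(z)}
\ge p\exp\Big(-\frac{R+1}{2p}\Big)\ge\frac12e^{-(R+2)/2}.
\]
Let $\xi_\theta=\sqrt{P_\theta}\,\ind_{H_\theta}$ and
$y=\sum_{\theta\in\Theta}\pi(\theta)\xi_\theta$, so that
$K(\theta)=\sum_z\xi_\theta(z)y(z)$. By Cauchy--Schwarz,
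\[
\frac14e^{-R-2}\le\Big(\sum_z\xi_\theta(z)\sqrt{Q(z)}\Big)^2
\le K(\theta)\sum_{z:y(z)>0}\frac{\xi_\theta(z)Q(z)}{y(z)} .
\]
Multiply by $\pi(\theta)/K(\theta)$ and sum over $\Theta'$. The right side sums to
at most $\sum_zQ(z)=1$, and $4e^2<30$.
\end{proof}

\subsection{Chaining}

The next lemma is a variant of Bednorz's majorizing-measure
inequality~\cite[Theorem~1.2]{Bed06}, with the integral stopped at
$\|g_\theta\|$. The proof is his chaining through balls of prescribed measure,
written probabilistically.

\begin{Lemma}[Chaining]\label{lem:chaining}
Let $\Theta$ be finite, and let $g_\theta\in\ell^2(\cX)$ satisfy
$\|g_\theta\|\le1$. Let $q$ be a positive distribution over $\cX$, let
$\hat\theta:\cX\to\Theta$ be onto, and let $\pi$ be the image of $q$ under
$\hat\theta$. Then
\[
\sum_x\sqrt{q(x)}\,g_{\hat\theta(x)}(x)\le
1+11\sum_\theta\pi(\theta)\int_0^{\|g_\theta\|}
\frac{dr}{\sqrt{\pi\{\theta':\|g_\theta-g_{\theta'}\|\le r\}}} .
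\]
\end{Lemma}
\begin{proof}
Add an index $o$ with $g_o=0$. Let $\mu=\pi+\delta_o$ and
$d(u,v)=\|g_u-g_v\|$. For $k\ge0$, let $r_k(u)$ be the least radius of a closed
ball around $u$ with $\mu$-measure at least $16^{-k}$. Then $r_k$ is
$1$-Lipschitz and $r_k(u)\le\|g_u\|$. Fix $N$ with
$16^{-N}\le\min_\theta\pi(\theta)$, so that $r_k\equiv0$ for $k\ge N$. Let
\[
\bar r_k=\sum_\theta\pi(\theta)r_k(\theta)=\sum_u\mu(u)r_k(u),
\qquad s_k=\sum_{j\ge k}2^{j-k}\,\bar r_j .
\]

Draw $X\sim q$ and set $u_N=\hat\theta(X)$. For $k=N-1,\ldots,0$, use fresh
randomness to draw $u_k$ from $\mu$ conditioned on the ball of radius
$r_k(u_{k+1})$ around $u_{k+1}$. For every $k\le N$,
\begin{equation}\label{eqn:density}
\Pr(u_k=u\mid X)\le16^k\mu(u).
\end{equation}
The Lipschitz property gives $r_k(u_{k+1})\le r_k(u_N)+d(u_N,u_{k+1})$, and hence
$d(u_N,u_k)\le r_k(u_N)+2d(u_N,u_{k+1})$. By downward induction, both
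$\EE\,d(u_N,u_k)$ and $\EE\,r_k(u_{k+1})$ are at most $s_k$.

Let $Y_u=g_u(X)/\sqrt{q(X)}$. The quantity to be bounded is $\EE Y_{u_N}$. For
fixed $u$ and $v$ we have $\EE(Y_u-Y_v)^2=d(u,v)^2$. So
by~\eqref{eqn:density}, reading $0/0$ as $0$,
\[
\EE\,\frac{(Y_{u_{k+1}}-Y_{u_k})^2}{r_k(u_{k+1})}
\le16^{k+1}\sum_u\mu(u)r_k(u)\le16^{k+1}s_k .
\]
Cauchy--Schwarz then gives $\EE|Y_{u_{k+1}}-Y_{u_k}|\le4^{k+1}s_k$. Also
$\EE|Y_{u_0}|\le\sum_u\mu(u)\|g_u\|\le1$ by~\eqref{eqn:density}. Therefore
\[
\EE Y_{u_N}\le1+\sum_{k\ge0}4^{k+1}s_k\le1+8\sum_{k\ge0}4^k\bar r_k .
\]
Finally,
$\sum_k4^kr_k(\theta)=\int_0^{\|g_\theta\|}\sum_k4^k\ind\{r<r_k(\theta)\}\,dr$.
If the ball of radius $r$ around $\theta$ has $\pi$-measure $\nu$, then
$r<r_k(\theta)$ implies $4^k<\nu^{-1/2}$. So the integrand is at most
$\frac43\nu^{-1/2}$, and $8\cdot\frac43<11$.
\end{proof}

\section{The Worst-Case Redundancy under a Budget}

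\begin{Theorem}\label{thm:upper}
Let $\cP$ be a class over a countable alphabet and let $\phi$ be a budget. If
$\ered(\cP^m)\le\ln\phi(m)$ for all $m\ge1$, then for all $n\ge1$,
\[
\wred(\cP^n)\le\ln\Phi(n)+18 .
\]
\end{Theorem}
\begin{proof}
Replacing $\cP$ by $\cP^n$ and $\phi(t)$ by $\phi(nt)$, we may assume that $n=1$.
Write $A,B,\Phi,\ell$ for $A(1),B(1),\Phi(1),\ell_1$. We may also assume that
$\cP=\{P_\theta:\theta\in\Theta\}$ is finite and that $\hat P$ is positive. Let
$S=S(\cP)$. Since $\Phi\ge\phi(1)$, we may assume that $S\ge\phi(1)$.

For each $x$, choose $\hat\theta(x)$ with $P_{\hat\theta(x)}(x)=\hat P(x)$. Delete
the indices that are never chosen, which does not change $\hat P$. Let
$q=\hat P/S$ and let $\pi$ be the image of $q$ under $\hat\theta$. In this proof,
$\EE$ denotes expectation over $\theta\sim\pi$. Let
\[
\nu_\theta(r)\ed\pi\{\theta':h(P_\theta,P_{\theta'})\le r\}.
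\]

\medskip\noindent\textbf{Step 1: Nearly maximal likelihood.}
Let $\bar P=\sum_\theta\pi(\theta)P_\theta$ and $G=\{x:\bar P(x)\le2q(x)\}$. Then
$q(G)\ge1/2$. Define
\[
L_\theta\ed\{x\in G:P_\theta(x)\ge\hat P(x)/4\},\qquad
a_\theta\ed P_\theta(L_\theta).
\]
On $L_\theta$ we have $\bar P\le2\hat P/S\le8P_\theta/S$. For $x\in G$, Markov's
inequality gives $\pi\{\theta':x\in L_{\theta'}\}\le4\bar P(x)/\hat P(x)\le8/S$.
Hence for every $\theta$,
\begin{equation}\label{eqn:sparse}
\sum_{\theta'}\pi(\theta')P_{\theta'}(L_\theta)\le\frac8S
\qquad\text{and}\qquad
\sum_{\theta'}\pi(\theta')P_\theta(L_{\theta'})\le\frac8S .
\end{equation}

Let $g_\theta=\big(\sqrt{P_\theta}-\frac12\sqrt{\hat P}\big)_+\ind_G$. Then
$\|g_\theta\|^2\le a_\theta$ and
$\|g_\theta-g_{\theta'}\|\le h(P_\theta,P_{\theta'})$. Moreover,
$\sum_x\sqrt{q(x)}g_{\hat\theta(x)}(x)=\frac12\sqrt S\,q(G)\ge\frac14\sqrt S$. By
Lemma~\ref{lem:chaining},
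\begin{equation}\label{eqn:chain}
\sqrt S\le4+44\,\EE\int_0^{\sqrt{a_\theta}}\frac{dr}{\sqrt{\nu_\theta(r)}} .
\end{equation}

\medskip\noindent\textbf{Step 2: Using the budget.}
For $j\ge0$ and $m=2^j$, let
\[
W_j(\theta)\ed\int_0^\infty\min\Big\{\nu_\theta(r),\frac{8m}S\Big\}\,
mr\,e^{-mr^2/2}\,dr .
\]
For $i\ge0$, let $\tau_i$ be the least integer with
$2^{\tau_i}\ge10\cdot2^i(\ell+i)$. Put $\tau(\theta)=\tau_i$ if
$2^{-i-1}<a_\theta\le2^{-i}$, and $\tau(\theta)=\infty$ if $a_\theta=0$. We claim
that for every $j$,
\begin{equation}\label{eqn:W}
\EE\,\frac{\ind\{\tau\le j\}}{W_j}\le60\,\phi(2^j).
\end{equation}

We apply Lemma~\ref{lem:affinity} to $\cP^{2m}$ with $R=\ln\phi(2m)$. Let
$H_\theta$ be the event that at least one of the first $m$ symbols lies in
$L_\theta$. Suppose that $2^{-i-1}<a_\theta\le2^{-i}$ and $\tau_i\le j$, and let
$y=m2^{-i-1}\ge5(\ell+i)$. Then
\[
ma_\theta\ge y\ge\frac y2+\ln y
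\stackrel{(a)}{\ge}\ell+(i+2)\ln2+\ln y
=\ell+\ln(2m)\stackrel{(b)}{\ge}\ln(2+R),
\]
where $(a)$ uses $\ell\ge1$ and $(b)$ uses~\eqref{eqn:basic}. So $H_\theta$ fails
with probability at most $e^{-ma_\theta}\le1/(R+2)$ under $P_\theta^{2m}$, and we
may take $\Theta'=\{\tau\le j\}$.

The inner sum in $K(\theta)$ factors over the two halves of the sample. With
$h=h(P_\theta,P_{\theta'})$, the second half contributes
\[
(1-h^2/2)^m\le e^{-mh^2/2}=\int_h^\infty mr\,e^{-mr^2/2}\,dr .
\]
The first half contributes a factor $\kappa(\theta,\theta')\le1$. By the
arithmetic-geometric mean inequality and the union bound,
\[
\kappa(\theta,\theta')\le\frac m2\big(P_\theta(L_{\theta'})+P_{\theta'}(L_\theta)\big).
\]
By~\eqref{eqn:sparse}, the sum of $\pi(\theta')\kappa(\theta,\theta')$ over the
$\theta'$ with $h\le r$ is therefore at most $\min\{\nu_\theta(r),8m/S\}$.
Integrating over $r$ gives $K(\theta)\le W_j(\theta)$. Since
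$30\phi(2m)\le60\phi(m)$, this proves~\eqref{eqn:W}.

\medskip\noindent\textbf{Step 3: From $W_j$ to balls.}
Fix $\theta$, and let $j\ge1$ and $m=2^j$. The integrand of $W_j$ is at most
$4e^{-mr^2/4}$ times that of $W_{j-1}$. Hence
\[
b_j\ed\ln\frac{8W_{j-1}}{W_j}>0 .
\]
Splitting the integral at $\varrho_j\ed2\sqrt{b_j/m}$ gives
\[
W_j\le\nu_\theta(\varrho_j)+4e^{-b_j}W_{j-1}=\nu_\theta(\varrho_j)+\frac{W_j}2,
\]
so $\nu_\theta(\varrho_j)\ge W_j/2$. All the $W_j$ lie between
$\min\{\pi(\theta),8/S\}$ and $1$, so $\varrho_j\to0$.

Suppose that $a_\theta>0$. Given $r>0$, take the least $j\ge\tau$ with
$\varrho_j\le r$. Then $\nu_\theta(r)\ge W_j/2$, and either $j=\tau$ or
$r<\varrho_{j-1}$. Consequently,
\begin{equation}\label{eqn:split}
\int_0^{\sqrt{a_\theta}}\frac{dr}{\sqrt{\nu_\theta(r)}}
\le\sqrt{\frac{2a_\theta}{W_\tau}}
+\sum_{j\ge\tau}\varrho_j\sqrt{\frac2{W_{j+1}}} .
\end{equation}
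If $a_\theta=0$, we read all three terms as zero.

\medskip\noindent\textbf{Step 4: Summation.}
The numbers $w_j\ed\sqrt{\phi(2^j)/2^j}$ are nonincreasing and sum to $A$. In
particular, $\sum_iiw_i^2\le\sum_iw_i\sum_{j<i}w_j\le A^2$.

For the first term of~\eqref{eqn:split}, we have
$2^{\tau_i}\le40\cdot2^i\max\{\ell,i\}$. By~\eqref{eqn:W}
and~\eqref{eqn:basic},
\[
\EE\,\frac{a_\theta}{W_\tau}\le60\sum_{i\ge0}\frac{\phi(2^{\tau_i})}{2^i}
\le2400\sum_{i\ge0}\frac{\phi(2^i\ell)+i\,\phi(2^i)}{2^i}\le2400\,(B+A^2).
\]
So the first term has expectation at most $\sqrt{4800\,\Phi}\le70\sqrt\Phi$.

For the second term, let $\bar b_j=\EE[b_j\ind\{\tau\le j\}]$. The $b_j$ are
positive and $\sum_{j=1}^Jb_j=J\ln8+\ln(W_0/W_J)$. Hence for $J\ge1$,
\[
\sum_{j=1}^J\bar b_j
\stackrel{(a)}{\le}J\ln8+\EE\ln\Big(1+\frac{8\cdot\ind\{\tau\le J\}}{\phi(1)W_J}\Big)
\stackrel{(b)}{\le}J\ln8+\ln(1+480\cdot2^J)\le9J,
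\]
where $(a)$ uses $W_0\le8/S\le8/\phi(1)$, and $(b)$ uses Jensen's inequality,
\eqref{eqn:W} and~\eqref{eqn:basic}. By Cauchy--Schwarz,
$\sum_{j=1}^J\bar b_j^{1/2}\le3J$ for all $J$. Since $w_j$ is nonincreasing,
summation by parts gives $\sum_{j\ge1}\bar b_j^{1/2}w_j\le3A$. Using
Cauchy--Schwarz and~\eqref{eqn:W} once more,
\[
\EE\sum_{j\ge\tau}\varrho_j\sqrt{\frac2{W_{j+1}}}
\le\sum_{j\ge1}\sqrt{\frac{4\bar b_j}{2^j}}\sqrt{120\,\phi(2^{j+1})}
\le31\sum_{j\ge1}\bar b_j^{1/2}w_j\le93\sqrt\Phi .
\]
Substituting both bounds in~\eqref{eqn:chain} gives
$\sqrt S\le4+44\cdot163\sqrt\Phi\le e^9\sqrt\Phi$.
\end{proof}

The next two sections show that each of the two terms of $\Phi$ is attained.

\section{The Redundancy of Star Classes}

The \emph{star class} of a budget $\phi$ consists of the distributions
$P_1,P_2,\ldots$ over the nonnegative integers given by
\[
P_i(0)=e^{-\lambda_i},\qquad P_i(i)=1-e^{-\lambda_i},\qquad
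\lambda_i\ed\frac{\Lambda(i)}{2\phi^{-1}(i)} .
\]
Classes of this shape were used in~\cite[Proposition~6]{BGG09}. Here we need to
bound their expected redundancy up to an additive constant.

\begin{Lemma}[Star redundancy]\label{lem:star}
The star class $\cP$ satisfies, for all $n$,
\[
\ered(\cP^n)\le\ln\phi(n)+4\qquad\text{and}\qquad S(\cP^n)\ge B(n)/30 .
\]
\end{Lemma}
\begin{proof}
Let $F=\phi(n)$, $\ell=\ell_n$ and $\mu_i=e^{-n\lambda_i}$. The weights
$\omega_i=\frac12\min\{1/F,F/i^2\}$ sum to at most $1$, by comparison with an
integral. Choose a code $Q$ that gives mass at least $1/2$ to the all-zero
sequence, and mixes in each $P_i^n$, conditioned on not being all zero, with
weight $\omega_i/2$. Indices with $\mu_i=1$ are left out of the mixture. With
$x=\max\{1,i/F\}$ we have $1/\omega_i=2Fx^2$, so
\[
D(P_i^n\|Q)\le\ln2+(1-\mu_i)\ln\frac1{\omega_i}
\le\ln(4F)-\mu_i\ln F+2(1-\mu_i)\ln x .
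\]
If $x=1$, this is at most $\ln(4F)$. If $x>1$, then~\eqref{eqn:basic}
and~\eqref{eqn:inverse} give
\[
1-\mu_i\le n\lambda_i\le\frac{\ell+\ln x}{2x}\le\frac\ell2 .
\]
It follows that $2(1-\mu_i)\ln x\le\ell/e+4/e^2\le\ell$. Since
$\ln F=e^\ell-e$, it also follows that
$\mu_i\ln F\ge e^{\ell/2}-e^{1-\ell/2}\ge\ell-\sqrt e$. So the divergence is at
most $\ln(4F)+\sqrt e\le\ln F+4$.

For the Shtarkov sum, the nonzero sequences give
$S(\cP^n)\ge\sum_i(1-\mu_i)$. If $i\ge F/3$, then $(e+\ln i)^2\ge e+\ln F$, that
is, $\Lambda(i)\ge\ell/2$. For such $i$, using $1-e^{-1/4}>1/5$,
\[
1-\mu_i\ge\frac15\min\Big\{1,\frac{\ell n}{\phi^{-1}(i)}\Big\}
\ge\frac1{10}\sum_{j\ge0}2^{-j}\,\ind\{i\le\phi(2^j\ell n)\}.
\]
For $y\ge F$, the interval $[F/3,y]$ contains $[y/3,y]$, and hence at least $y/3$
positive integers. Summing over $i\ge F/3$ gives $B(n)/30$.
\end{proof}

\section{The Redundancy of Tree Classes}

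Our second construction uses nested bumps, in the spirit of the classical
examples of unbounded processes with small mean-square increments~\cite{HK77}.

Let $t_k\ed\phi^{-1}(2^k)$, and let $k(n)$ be the least integer $k$ with
$2^k>\phi(n)$. We call the integers $k\ge k(1)$ \emph{levels}. If $k$ is a level
and $t_k$ is finite, then $\phi(t_k)=2^k$. So by~\eqref{eqn:inverse}, for every
level $k$ and every $n$,
\begin{equation}\label{eqn:levels}
t_{k+1}\ge2t_k,\qquad
\sum_{j\ge k}\frac1{\sqrt{t_j}}\le\frac{3.5}{\sqrt{t_k}},\qquad
t_{k(n)}\ge\frac{n2^{k(n)}}{\phi(n)}\ge n .
\end{equation}

A \emph{tree class} is indexed by the infinite binary sequences $\theta$, and its
alphabet contains a special symbol $0$. It is specified by a cap
$f:\cX\setminus\{0\}\to[0,1]$ and, for each level $k$, by distributions
$U_{k,\theta}$ over $\cX\setminus\{0\}$ that depend only on
$\theta_1,\ldots,\theta_k$. Let
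\[
v_\theta\ed\frac15\sum_{k\ge k(1)}\sqrt{\frac{U_{k,\theta}}{t_k}},\qquad
P_\theta(x)\ed\min\{v_\theta(x)^2,f(x)\}\quad\text{for }x\ne0 .
\]
By~\eqref{eqn:levels}, $\|v_\theta\|\le0.7$, so these probabilities sum to less
than $1/2$. The remaining mass goes to $0$.

\subsection{Expected Redundancy}

\begin{Lemma}[Tree redundancy]\label{lem:tree}
Every tree class $\cP$ satisfies $\ered(\cP^n)\le\ln\phi(n)+36$ for all $n$.
\end{Lemma}
\begin{proof}
Taking a minimum with $\sqrt f$ does not increase distances, and
$\alpha\mapsto\sqrt{1-\alpha^2}$ is $1$-Lipschitz on $[0,0.7]$. So if $k$ is a level
and $\theta,\theta'$ share their first $k-1$ bits, then by~\eqref{eqn:levels},
\[
h(P_\theta,P_{\theta'})^2\le2\|v_\theta-v_{\theta'}\|^2
\le2\Big(\frac{\sqrt2}5\cdot\frac{3.5}{\sqrt{t_k}}\Big)^2\le\frac2{t_k} .
\]
Fix $n$ and $\theta$. For $j\ge0$, let $Q_j$ be the average of $P_{\theta'}$ over a
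uniformly random $\theta'$ that shares its first $k(n)-1+j$ bits with $\theta$.
Then $Q_0\ge2^{-j}Q_j$. By the convexity of $h^2$ and~\eqref{eqn:levels},
$h(P_\theta,Q_j)^2\le2^{1-j}/n$.

Fix a symbol, and let $p$ and $q_j$ be its probabilities under $P_\theta$ and
$Q_j$. We claim that
\begin{equation}\label{eqn:pointwise}
p\ln\frac p{q_0}-p+q_0\le9\sum_{j\ge0}(\sqrt p-\sqrt{q_j})^2 .
\end{equation}
This is clear if $p=0$. If $0<p\le4q_0$, the left side is at most
$(p-q_0)^2/q_0\le9(\sqrt p-\sqrt{q_0})^2$. Otherwise, since $q_j\to p$, there is a
least $J\ge1$ with $p\le4q_J$. Then $p/q_0\le2^{J+2}\le8^J$, so the left side is at
most $Jp\ln8$. For each $j<J$ we have $p\le4(\sqrt p-\sqrt{q_j})^2$. As $4\ln8<9$,
the claim follows.

Summing~\eqref{eqn:pointwise} over the symbols gives
$D(P_\theta\|Q_0)\le36/n$. As $\theta$ varies, $Q_0$ takes at most
$2^{k(n)-1}\le\phi(n)$ values. As in~\cite{YB99}, the uniform mixture of their
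$n$th powers has divergence at most $\ln\phi(n)+36$ from every $P_\theta^n$.
\end{proof}

\subsection{Worst-Case Redundancy}

For a level $k$, let
\[
\eta_k\ed\sqrt{2^k/t_k},\qquad T_k\ed\sum_{j\ge k}\eta_j .
\]
By~\eqref{eqn:levels}, $\eta_k$ is nonincreasing and
$n\eta_{k(n)}^2\le\phi(n)$.

\begin{Lemma}[Tail sums]\label{lem:tail}
We have $T_{k(1)}\le\sqrt2A(1)$, and for all $n$,
\[
A(n)\le3.5\big(\sqrt{2\phi(n)}+\sqrt n\,T_{k(n)}\big).
\]
Hence $\sum_k\eta_k$ converges if and only if~\eqref{eqn:test} holds.
\end{Lemma}
\begin{proof}
To each level $k$ with finite $t_k$, assign the $j$ with $t_k\le2^j<2t_k$.
Different levels get different $j$, and $\eta_k^2\le2\phi(2^j)/2^j$. This proves
the first bound. For the second,
\[
\phi(t)\le2^{k(n)}+\sum_{k\ge k(n)}2^k\,\ind\{t\ge t_k\}
\]
and $2^{k(n)}\le2\phi(n)$. Put $t=2^jn$, bound the square root of the sum by the sum
of the square roots, multiply by $2^{-j/2}$, and sum over $j$. The last claim
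follows from Lemma~\ref{lem:budget}.
\end{proof}

\begin{Theorem}\label{thm:lower}
For every budget $\phi$ there is a class $\cP$ over a countable alphabet such that
for all $n\ge1$,
\[
\ered(\cP^n)\le\ln\phi(n)+37\qquad\text{and}\qquad
\wred(\cP^n)\ge\ln\Phi(n)-10 .
\]
\end{Theorem}
\begin{proof}
Let $\cP$ be the union of the star class and a tree class defined below.
Lemmas~\ref{lem:star} and~\ref{lem:tree} give the bound on $\ered$.

Take integers $k(1)=k_1<k_2<\cdots$, to be chosen shortly, and let $\cX_l$ be the
set of binary strings of length $k_{l+1}$. The alphabet of the tree consists of $0$
and all the $\cX_l$, and $f\equiv1$. For $k_l\le k<k_{l+1}$, let $U_{k,\theta}$ be
uniform over the strings in $\cX_l$ that begin with $\theta_1\cdots\theta_k$. If
$x\in\cX_l$ is a prefix of $\theta$, then
\begin{equation}\label{eqn:peak}
P_\theta(x)=\frac1{25|\cX_l|}\Big(\sum_{k_l\le k<k_{l+1}}\eta_k\Big)^2 .
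\end{equation}

If~\eqref{eqn:test} fails, choose the $k_l$ so that each sum in~\eqref{eqn:peak} is
at least $1$. Each $\cX_l$ then adds at least $1/25$ to $S(\cP)$, and
$\wred(\cP^n)\ge\wred(\cP)=\infty$.

If~\eqref{eqn:test} holds, let $k_{l+1}$ be the least $k>k_l$ with
$T_k\le T_{k_l}/2$. The sum in~\eqref{eqn:peak} is then at least $T_{k_l}/2$. Fix $n$,
write $S=S(\cP^n)$, and take the least $l$ with $k_l\ge k(n)$.
By~\eqref{eqn:levels}, $P_\theta(\cX_l)\le1/(2n)$ for every $\theta$. Consider the
sequences with exactly one symbol $x$ from $\cX_l$, and evaluate each under a fixed
$\theta$ that extends $x$. This gives
\[
S\ge n\Big(1-\frac1{2n}\Big)^{n-1}\frac{T_{k_l}^2}{100}\ge\frac{nT_{k_l}^2}{200}.
\]

Next, $T_{k(n)}\le2T_{k_l}+2\eta_{k(n)}$. This is trivial if $k_l=k(n)$. Otherwise
$k_{l-1}<k(n)\le k_l-1$, and the minimality in the choice of $k_l$ gives
\[
T_{k(n)}\le T_{k_{l-1}}<2T_{k_l-1}\le2T_{k_l}+2\eta_{k(n)} .
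\]
Therefore,
\[
A(n)\stackrel{(a)}{\le}12\sqrt{\phi(n)}+7\sqrt n\,T_{k_l}
\stackrel{(b)}{\le}12\sqrt{15S}+7\sqrt{200S}\le146\sqrt S,
\]
where $(a)$ uses Lemma~\ref{lem:tail} and $n\eta_{k(n)}^2\le\phi(n)$, and $(b)$ uses
$2\phi(n)\le B(n)\le30S$ from Lemma~\ref{lem:star}. We conclude that
$\Phi(n)\le(146^2+30)S\le e^{10}S$.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with Lemma~\ref{lem:budget}
gives the test announced earlier.

\begin{Corollary}[Envelope test]
Let $\phi$ be a budget. All classes with $\ered(\cP^n)\le\ln\phi(n)+O(1)$ lie under
summable envelopes if and only if $\sum_n\sqrt{\phi(n)}/n^{3/2}<\infty$.\hfill\qed
\end{Corollary}

\section{Logarithmic Expected Redundancy}\label{sec:log}

We now evaluate $\Phi$ for two families of budgets. The first covers every leading
coefficient below that of $\cD_3$.

\begin{Theorem}\label{thm:beta}
Let $0<\beta<1$. If $\ered(\cP^n)\le\beta\ln n+O(1)$, then
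\[
\wred(\cP^n)\le\beta\ln n+\beta\ln\ln\ln n+O(1),
\]
and equality holds for some such class.
\end{Theorem}
\begin{proof}
For $\phi(t)=ct^\beta$ with $c\ge1$, both series are geometric. They give
$A(n)^2=\Theta(n^\beta)$ and $B(n)=\Theta((n\ell_n)^\beta)$, where
$\ell_n\sim\ln\ln n$. Apply Theorem~\ref{thm:upper} with $c$ large, and
Theorem~\ref{thm:lower} with $c=1$.
\end{proof}

Applying this to every $\beta<1$ above the limit superior, and using
$\ered\le\wred$, we obtain the following.

\begin{Corollary}
If $\limsup_n\ered(\cP^n)/\ln n<1$, then
\[
\limsup_{n\to\infty}\frac{\wred(\cP^n)}{\ln n}
=\limsup_{n\to\infty}\frac{\ered(\cP^n)}{\ln n} .
\]
\end{Corollary}

At leading coefficient one, trees replace stars as the extremal classes.

\begin{Theorem}\label{thm:gamma}
Consider the classes with $\ered(\cP^n)\le\ln n-\gamma\ln\ln n+O(1)$. If $\gamma>2$,
then all of them satisfy
\[
\wred(\cP^n)\le\ln n-(\gamma-2)\ln\ln n+O(1),
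\]
and equality holds for some. If $\gamma\le2$, then some of them have
$\wred(\cP)=\infty$.
\end{Theorem}
\begin{proof}
It suffices to consider $\gamma\ge2$. For $c\ge\gamma^\gamma$, the function
$\phi(t)=ct/(\gamma+\ln t)^\gamma$ is a budget, and
\[
A(n)=\sqrt{cn}\sum_{j\ge0}(\gamma+\ln n+j\ln2)^{-\gamma/2}.
\]
This is infinite if $\gamma=2$. If $\gamma>2$, then
$A(n)^2=\Theta(n(\ln n)^{2-\gamma})$, while
\[
B(n)\le c\,\ell_nn\sum_{j\ge0}(\gamma+\ln n+j\ln2)^{-\gamma}
=O\big(n(\ln n)^{1-\gamma}\ln\ln n\big)
\]
is of lower order. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{A note on summable envelopes}

When~\eqref{eqn:test} fails, the class in Theorem~\ref{thm:lower} has no summable
envelope. We finally show that excluding such classes does not help. For example,
the assumptions $\wred(\cP)\le\ln3$ and $\ered(\cP^n)\le\ln n-2\ln\ln n+O(1)$
together imply no rate at all in~\eqref{eqn:sublinear}.

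\begin{Theorem}\label{thm:linear}
Let $\phi$ be a budget for which~\eqref{eqn:test} fails, and let $\rho_n=o(n)$. There
is a class $\cP$ with $\wred(\cP)\le\ln3$ and $\ered(\cP^n)\le\ln\phi(n)+36$ for all
$n$, such that
\[
\wred(\cP^n)\ge\rho_n\qquad\text{for all large }n .
\]
\end{Theorem}
\begin{proof}
We build a tree class in which many bumps can be placed independently, one on each
observed symbol. Choose positive integers $N_1<N_2<\cdots$ such that
$\rho_n\le n\ln(1+2^{-s-1})$ whenever $n>N_s$. By Lemma~\ref{lem:tail},
$\sum_k\eta_k=\infty$. So we can split the levels into consecutive finite blocks
$(a,b]$, each satisfying
\[
\sum_{a<k\le b}\sqrt{2^{k-a}/t_k}=2^{-a/2}\sum_{a<k\le b}\eta_k\ge5 .
\]
Let the first $N_1$ blocks form stage $1$, the next $N_2$ form stage $2$, and so on.

Let $\cX_s$ be a separate copy of the set of binary strings whose length is that of
the longest block in stage $s$. The alphabet consists of $0$ and all the $\cX_s$. For
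$k$ in a block $(a,b]$ of stage $s$, let $U_{k,\theta}$ be uniform over the strings in
$\cX_s$ that begin with $\theta_{a+1}\cdots\theta_k$. On $\cX_s$, let
$f=2^{1-s}/|\cX_s|$. Lemma~\ref{lem:tree} bounds the expected redundancy, and
$S(\cP)\le1+\sum_xf(x)=3$.

The class has three further properties.
\begin{enumerate}
\item The restriction of $P_\theta$ to $\cX_s$ depends only on the bits of $\theta$ in
stage $s$.
\item The first level $k$ of stage $s$ has $t_k\ge2^{s-1}$. So
by~\eqref{eqn:levels}, $P_\theta(\cX_s)\le2^{-s}$.
\item If $x\in\cX_s$ begins with $\theta_{a+1}\cdots\theta_b$ for some block $(a,b]$ of
stage $s$, then $v_\theta(x)^2\ge1/|\cX_s|$, and so $P_\theta(x)=f(x)$.
\end{enumerate}

Fix $s$, and let $P_*$ be the member of the class indexed by the all-zero sequence.
Define $\psi=f$ on $\cX_s$, $\psi=P_*$ on every other $\cX_{s'}$, and
\[
\psi(0)=1-2^{-s}-\sum_{s'\ne s}P_*(\cX_{s'})\ge0 .
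\]
The total mass of $\psi$ is $1+2^{-s}$. Given a sequence $x^n$ with $n\le N_s$, form
$\theta$ as follows. For each $i$ with $x_i\in\cX_s$, fill the $i$th block of stage $s$
with the leading bits of $x_i$. Set all other bits to zero. The three properties give
$P_\theta(x_i)\ge\psi(x_i)$ for every $i$. Therefore
\[
S(\cP^n)\ge\sum_{x^n}\prod_{i=1}^n\psi(x_i)=(1+2^{-s})^n\qquad\text{for }n\le N_s .
\]
For $N_s<n\le N_{s+1}$, applying this to stage $s+1$ gives
$\wred(\cP^n)\ge n\ln(1+2^{-s-1})\ge\rho_n$.
\end{proof}

\end{document}
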